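# A Multiobjective Newton Method with a Lipschitz Continuous Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton's method for multiobjective optimization converges to one of many Pareto points. That point need not be a Lipschitz function of the starting point, even for strongly convex quadratic objectives. We show that this instability disappears if the step maximizes the product of the decreases predicted by the quadratic models, instead of the smallest of them.

We consider $m$ strongly convex objectives on $\mathbb R^n$ with bounded, Lipschitz continuous Hessians. The resulting descent method converges quadratically, and its limit is a locally Lipschitz function of the starting point and of the objectives, measured through their gradients and Hessians. No rank or complementarity condition is needed. Near the Pareto set the Lipschitz constant is at most $(8\kappa\sqrt m)^{10\min\{m,n\}}$, where $\kappa$ is the ratio of common upper and lower bounds on the Hessians. For even $m$, $n=m+2$ and $\kappa\ge 3m$, it can be as large as $(\kappa/45)^{m/4}$.

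Moreover, the method either stops or converges to a properly efficient point. If $m\ge 2n$, then for almost every linear perturbation of the objectives it stops after finitely many steps from every starting point.

**Keywords:** Multicriteria optimization, Newton's method, stability, analytic center, proper efficiency, finite termination.

## 1 Introduction

A multiobjective problem usually has a continuum of Pareto optimal points, so an algorithm that solves it also makes a choice. Weighted sum scalarization makes this choice in advance. For smooth strongly convex objectives, the resulting point is a Lipschitz function of the weights [11]; see also [7]. It may, however, be worse than the starting point in some objectives. Descent methods [3] improve every objective at every step and leave the choice to the iteration.

Fliege, Graña Drummond and Svaiter [2] introduced a descent method of Newton type and proved quadratic convergence without any condition on the rank of the Jacobian. They observed that a start near one Pareto point generally leads to another one nearby. Later work has sharpened the semi-local analysis [15] and treated nonconvex [5, 6], composite [1] and merely convex [16] problems. These results describe how fast a solution is approached, but not how the limit reacts to a change in the start or in the data.

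The question matters because the limit records every error committed on the way. Svaiter [13] showed that the multiobjective steepest descent direction is in general only Hölder continuous with exponent $1/2$. The same square root appears in the limit of the method of [2] (Example 12). We therefore ask whether a Newton method can keep descent and quadratic convergence and also have a Lipschitz continuous limit.

We answer this affirmatively for strongly convex objectives with bounded, Lipschitz continuous Hessians. We keep the quadratic models of [2] and step to the analytic center of the set on which all of them decrease. This choice has a long history. It is Nash's bargaining solution [9], and it underlies the methods of centers [8, 12]. Navon et al. [10] apply it to linear models over a ball, and analyze convergence assuming that the gradients are linearly independent at noncritical points. Our contribution is the analysis of the second-order iteration. We know of no published Lipschitz estimate for the limit of a multiobjective Newton method.

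It is not hard to show that one step of this iteration is Lipschitz continuous. Its constant can exceed one, however, and the limit is a composition of infinitely many steps. The main point of the proof is that, near the Pareto set, at most $3\min\{m,n\}$ of these steps amplify a perturbation appreciably. The count is reminiscent of the crossover events of Vavasis and Ye [14] in linear programming.

Section 2 fixes the notation, Section 3 defines the method, and Section 4 contains the technical estimates. Section 5 treats convergence, proper efficiency and finite termination. The main result, Theorem 9, is proved in Section 6. Examples and lower bounds are given in Section 7.

## 2 Notation

Inequalities between vectors are componentwise, and those between symmetric matrices refer to the semidefinite order. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced operator norm.

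Fix $\kappa\ge1$ and $L>0$. Let $\mathcal F$ be the convex set of all $F\in C^2(\mathbb R^n,\mathbb R^m)$ such that

$$I\le\nabla^2F_j(x)\le\kappa I,\qquad \|\nabla^2F_j(x)-\nabla^2F_j(y)\|\le L\|x-y\|$$

for all $x,y$ and $j$. Bounds $aI\le\nabla^2F_j\le bI$ reduce to these on dividing $F$ by $a$. Throughout the paper $F\in\mathcal F$, and

$$K=8\kappa\sqrt m,\qquad \ell=\min\{m,n\}.$$

We measure a difference $G$ of two elements of $\mathcal F$ by the seminorm

$$\|G\|_x=\max_j\|\nabla G_j(x)\|+\frac1L\max_j\sup_y\|\nabla^2G_j(y)\|.$$

Note that $\|G\|_x\le(1+L\|x\|)\|G\|_0$.

A point $x$ is *Pareto optimal* if no $y$ satisfies $F(y)\le F(x)$ and $F(y)\ne F(x)$. It is *critical* if no $u$ satisfies $DF(x)u<0$. For $F\in\mathcal F$ these notions coincide [2, Section 3]. By Gordan's theorem, both are equivalent to $\nu(x)=0$, where

$$\nu(x)=\min\Big\{\Big\|\sum_jw_j\nabla F_j(x)\Big\|:\ w\ge0,\ \sum_jw_j=1\Big\}.$$

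The point $x$ is *properly efficient* if $\sum_jw_j\nabla F_j(x)=0$ for some $w>0$. For convex objectives this is equivalent to Geoffrion's definition by bounded trade-offs [4].

At a given point $x$ we write

$$g_j=\nabla F_j(x),\qquad H_j=\nabla^2F_j(x),\qquad q_j(s)=g_j^Ts+\tfrac12s^TH_js.$$

Taylor's formula gives

$$\|\nabla F_j(x+s)-\nabla q_j(s)\|\le\tfrac L2\|s\|^2,\qquad |F_j(x+s)-F_j(x)-q_j(s)|\le\tfrac L6\|s\|^3. \tag{1}$$

## 3 The Newton Method

The direction of [2] is the solution of

$$\min_{s\in\mathbb R^n}\ \max_j\ q_j(s). \tag{2}$$

At a noncritical point $x$ we instead define $s(x)$ as the solution of

$$\min\ -\sum_{j=1}^m\log\big(-q_j(s)\big)\quad\text{s.t.}\quad q_j(s)<0\quad(1\le j\le m). \tag{3}$$

The feasible set is nonempty, bounded, open and convex. The objective is strictly convex and tends to $+\infty$ at the boundary, so there is exactly one solution. At a critical point we put $s(x)=0$. For $m=1$ we recover the classical Newton direction. We write $s_F(x)$ when $F$ has to be specified.

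For noncritical $x$ and $s=s(x)$, define

$$\gamma_j=-q_j(s),\quad v_j=g_j+H_js,\quad \mu=\Big(\sum_j\frac1{\gamma_j}\Big)^{-1},\quad \lambda_j=\frac{\mu}{\gamma_j},\quad B=\sum_j\lambda_jH_j.$$

The weights $\lambda_j$ are positive and sum to one, so $I\le B\le\kappa I$.

**Lemma 1.** *If $x$ is noncritical, then*

1. $\sum_j\lambda_jv_j=0$;
2. $\|s\|^2\le s^TBs=2m\mu\le2m\gamma_j$ *for all* $j$;
3. $\frac12\|s\|\le\nu(x)\le\kappa\|s\|$.

*Item 3 also holds at critical points.*

*Proof.* The optimality condition of (3) is $\sum_jv_j/\gamma_j=0$, which is item 1. Taking the inner product with $s$ and using $v_j^Ts=-\gamma_j+\frac12s^TH_js$ gives item 2.

By item 1, $\nu(x)\le\|\sum_j\lambda_jg_j\|=\|Bs\|\le\kappa\|s\|$. If $w$ attains the minimum defining $\nu(x)$, then

$$0>\sum_jw_jq_j(s)\ge-\nu(x)\|s\|+\tfrac12\|s\|^2.$$

This proves item 3. At a critical point all three of its terms vanish. $\square$

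Fix $\sigma\in(0,1)$. For noncritical $x$, our Armijo condition is $\psi(t)\le0$, where

$$\psi(t)=\sigma t+\max_j\frac{F_j(x+ts)-F_j(x)}{\gamma_j}.$$

This function is convex and $\psi(0)=0$.

**Lemma 2.** *We have $\psi(t)\le-(1-\sigma)t$ for $0\le t\le1/\kappa$, and $\psi(1)\le-(1-\sigma)+mL\|s\|/3$.*

*Proof.* For $0\le t\le1/\kappa$,

$$F_j(x+ts)-F_j(x)\le t\big(-\gamma_j-\tfrac12\|s\|^2\big)+\tfrac\kappa2t^2\|s\|^2\le-t\gamma_j.$$

The second bound follows from (1) and item 2 of Lemma 1. $\square$

Plain backtracking produces a discontinuous step length. We repair this by one linear interpolation, which needs no further function values.

#### Centered Newton Algorithm

1. (*Initialization*) Choose $x_0\in\mathbb R^n$ and set $k:=0$. Let $J=\{1,\frac12,\frac14,\dots\}$.
2. (*Main loop*)
   - (a) If $x_k$ is critical, stop. Otherwise compute $s_k=s(x_k)$ from (3).
   - (b) (*Line search*) Find the largest $\tau\in J$ with $\psi(\tau)\le0$. If $\tau=1$, put $t_k=1$. Otherwise let $t_k\in[\tau,2\tau)$ be the zero of the affine function that agrees with $\psi$ at $\tau$ and $2\tau$.
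   - (c) (*Update*) Put $x_{k+1}=x_k+t_ks_k$, increase $k$ by one and return to (a).

By convexity $\psi(t_k)\le0$, so every objective decreases. By Lemma 2, $t_k\ge1/(2\kappa)$. Multiplying the objectives by different positive constants does not change the iterates.

If the algorithm stops, we continue the sequence as a constant one, with $s_k=0$ and $t_k=1$.

## 4 Auxiliary Technical Results

At a noncritical point, let $A\in\mathbb R^{m\times n}$ be the matrix with rows

$$\frac{\lambda_j}{\sqrt\mu}\,v_j^T=\frac{\sqrt\mu}{\gamma_j}\,v_j^T.$$

The Hessian of the objective of (3) at its solution is $(B+A^TA)/\mu$. The first lemma shows that $A$ grows rapidly along short Newton steps, except in directions where it is almost zero.

**Lemma 3.** *Let $x$ be noncritical and $x^+=x+s(x)$. Mark the quantities at $x^+$ by a superscript $+$.*

1. *We have $\nu(x^+)\le\frac L2\|s\|^2$ and $\|s^+\|\le L\|s\|^2$.*
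2. *If $x^+$ is noncritical, then for all $u\in\mathbb R^n$,*
$$\|Au\|\le3m\kappa L\|s\|\,\big(\|A^+u\|+\|u\|\big).$$

*Proof.* By (1) and item 1 of Lemma 1, $\|\sum_j\lambda_jg_j^+\|\le\frac L2\|s\|^2$. Together with item 3 of Lemma 1, this proves item 1.

If $x^+$ is noncritical, then $0<\gamma_j^+\le-(g_j^+)^Ts^+$ for all $j$. Hence

$$\lambda_j\gamma_j^+\le\sum_i\lambda_i\gamma_i^+\le\tfrac L2\|s\|^2\|s^+\|. \tag{4}$$

Split the $j$th row of $A$ according to

$$\frac{\lambda_j}{\sqrt\mu}v_j=\frac{\lambda_j\gamma_j^+}{\sqrt{\mu\mu^+}}\cdot\frac{\sqrt{\mu^+}}{\gamma_j^+}v_j^++\frac{\lambda_j}{\sqrt\mu}(v_j-v_j^+).$$

The first term is a multiple of the $j$th row of $A^+$. By (4) and item 2 of Lemma 1, applied at both points, the factor is at most $mL\|s\|$. For the second term,

$$\|v_j-v_j^+\|\le\tfrac L2\|s\|^2+\kappa\|s^+\|\le\tfrac32\kappa L\|s\|^2.$$

The norms of the second terms therefore sum to at most $\frac32\sqrt{2m}\,\kappa L\|s\|$, and item 2 follows. $\square$

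Next we regard $s$ as a function of the data $(g_j,H_j)_{j=1}^m$, where $I\le H_j\le\kappa I$.

**Lemma 4.**

1. *Let the data depend on a real parameter, and be differentiable and noncritical at some value of it. Denote derivatives there by dots, and put $\eta=\max_j(\|\dot g_j\|+\|\dot H_j\|\|s\|)$. Then $\dot s$ exists, and there is $y\in\mathbb R^m$ such that*
$$B\dot s+A^Ty=-\sum_j\lambda_j(\dot g_j+\dot H_js),\qquad \max\{\|\dot s\|,\|y\|,\|A\dot s\|\}\le4\sqrt m\,\eta.$$
2. *The direction $s$ is Lipschitz continuous on bounded sets of data, critical data included.*

*Proof.* Since $B+A^TA$ is positive definite, the implicit function theorem shows that $s$ is smooth near noncritical data. We have

$$\dot v_j=H_j\dot s+\dot g_j+\dot H_js,\qquad -\dot\gamma_j=v_j^T\dot s+\dot g_j^Ts+\tfrac12s^T\dot H_js.$$

Put

$$\xi=\sum_j\lambda_j(\dot g_j+\dot H_js),\qquad \beta_j=\frac{\lambda_j}{\sqrt\mu}\big(\dot g_j^Ts+\tfrac12s^T\dot H_js\big),\qquad y=A\dot s+\beta.$$

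Then $\|\xi\|\le\eta$, and $\|\beta\|\le\sqrt{2m}\,\eta$ by item 2 of Lemma 1. Differentiating $\sum_jv_j/\gamma_j=0$ and multiplying by $\mu$ gives $B\dot s+A^Ty=-\xi$. The inner product with $\dot s$ yields

$$\|\dot s\|^2+\|y\|^2\le\dot s^TB\dot s+\|y\|^2=y^T\beta-\dot s^T\xi.$$

Hence $\|\dot s\|^2+\|y\|^2\le\|\xi\|^2+\|\beta\|^2\le3m\eta^2$. Since $A\dot s=y-\beta$, item 1 follows.

For item 2, consider a segment in a bounded convex set of data. The inequality $\|s\|\le2\nu$ shows that $s$ is bounded on this set and continuous at critical data. Along the segment, $s$ vanishes on the closed set of critical parameters. On the complementary intervals, item 1 bounds its derivative by a fixed multiple of the length of the segment. The mean value inequality gives the claim. $\square$

The last lemma is pure linear algebra. It will be applied with $h_k$ equal to the derivative of the $k$th iterate.

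**Lemma 5.** *Let $\varepsilon_k=2^{-k}K^{-2}$, and let $h_0,\dots,h_N\in\mathbb R^n$ with $\|h_0\|\le\delta$. For $0\le k<N$, let $A_k\in\mathbb R^{m\times n}$, $y_k\in\mathbb R^m$ and $I\le B_k\le\kappa I$ satisfy*

- (a) $\|A_ku\|\le\varepsilon_k(\|A_{k+1}u\|+\|u\|)$ *for all $u$, if* $k<N-1$;
- (b) $\|B_kh_{k+1}+A_k^Ty_k\|\le\delta+\varepsilon_k(\|h_k\|+\delta)$;
- (c) $\max\{\|y_k\|,\|A_k(h_{k+1}-h_k)\|\}\le K(\|h_k\|+\delta)$.

*Then $\|h_N\|\le K^{10\ell}\delta$.*

*Proof.* We may assume $N\ge1$. For $k<N$ define

$$R_k=(I+A_k^TA_k)^{-1}A_k^T,\qquad Q_k=R_kA_k=I-(I+A_k^TA_k)^{-1},$$

and put $Q_N=Q_{N-1}$. Then $0\le Q_k\le I$ and $(I-Q_k)A_k^T=R_k$. Let

$$\chi_k=\|R_k\|,\qquad \omega_k=\|Q_{k+1}-Q_k\|.$$

If $a_{1,k}\ge\dots\ge a_{\ell,k}$ are the singular values of $A_k$, then those of $R_k$ are $a_{i,k}/(1+a_{i,k}^2)$. The nonzero eigenvalues of $Q_k$ are among the numbers $a_{i,k}^2/(1+a_{i,k}^2)$. In particular, $\chi_k\le\frac12$ and $\omega_k\le1$.

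First we show that $\chi_k$ and $\omega_k$ are small for all but $3\ell$ indices. By (a) and the Courant–Fischer theorem,

$$a_{i,k}\le\varepsilon_k(a_{i,k+1}+1).$$

Thus $a_{i,k}\ge2\varepsilon_k$ implies $a_{i,k+1}\ge a_{i,k}/(2\varepsilon_k)\ge1$. Let $k_i$ be the first index with $a_{i,k}\ge2\varepsilon_k$, or $\infty$ if there is none. Then

$$a_{i,k}<2\varepsilon_k\quad(k<k_i),\qquad a_{i,k}\ge\frac1{4\varepsilon_k}\quad(k\ge k_i+2).$$

Call $k$ *exceptional* if $|k-k_i|\le1$ for some $i$. There are at most $3\ell$ exceptional indices. For every other $k$,

$$\chi_k\le4\varepsilon_k,\qquad \operatorname{tr}(Q_{k+1}-Q_k)\le16\ell\varepsilon_k^2. \tag{5}$$

Assumption (a) also gives

$$I+A_k^TA_k\le(1+2\varepsilon_k^2)(I+A_{k+1}^TA_{k+1}).$$

Passing to inverses, we obtain $Q_{k+1}-Q_k\ge-2\varepsilon_k^2I$. This difference has at most $\ell$ negative eigenvalues, because $Q_{k+1}\ge0$ and $\operatorname{rank}Q_k\le\ell$. Bounding its norm by the sum of the absolute values of its eigenvalues, we get from (5)

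$$\omega_k\le20\ell\varepsilon_k^2\qquad(k\text{ not exceptional}). \tag{6}$$

Now define

$$V_k=\max\{\|h_k\|+\delta,\ \kappa\|Q_kh_k\|+2\delta\},\qquad \alpha_k=2\kappa K\chi_k+\varepsilon_k.$$

From (b), (c) and the identities for $R_k$,

$$\|Q_kh_{k+1}\|\le\|Q_kh_k\|+K\chi_kV_k,\qquad \|(I-Q_k)B_kh_{k+1}\|\le\delta+(K\chi_k+\varepsilon_k)V_k. \tag{7}$$

For any vector $h$ we have $\|h\|^2\le(Q_kh)^TB_kh+h^T(I-Q_k)B_kh$, and therefore

$$\|h\|\le\kappa\|Q_kh\|+\|(I-Q_k)B_kh\|.$$

With $h=h_{k+1}$ and (7), this gives $\|h_{k+1}\|+\delta\le(1+\alpha_k)V_k$. Also,

$$\kappa\|Q_{k+1}h_{k+1}\|+2\delta\le(1+\kappa K\chi_k)V_k+\kappa\omega_k\|h_{k+1}\|.$$

Consequently,

$$V_{k+1}\le(1+\alpha_k)(1+\kappa\omega_k)V_k. \tag{8}$$

Recall that $\kappa\le K/8$ and $K\ge8$. At an exceptional index, the factor in (8) is at most $(2+\kappa K)\,2\kappa\le K^3/16$. At any other index, (5) and (6) give $\alpha_k+\kappa\omega_k\le(K^2+2)\varepsilon_k$. The product of all nonexceptional factors is thus at most $\exp(2+4/K^2)<8$. Since $V_0\le3\kappa\delta$, we conclude that

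$$\|h_N\|\le V_N\le3K(K^3/16)^{3\ell}\delta\le K^{10\ell}\delta.\qquad\square$$

## 5 Convergence and Finite Termination

We first check that the convergence properties proved in [2] survive the change of direction. The argument follows the Kantorovich-type analysis given there.

**Theorem 6.** *Let $F\in\mathcal F$. For every $x_0$, the iterates converge $q$-quadratically to a Pareto optimal point $\bar x$ with $F(\bar x)\le F(x_0)$. If*

$$\|s_0\|\le r:=\frac{1-\sigma}{12mL},$$

*then for all $k$:*

1. $t_k=1$ *and* $\|s_{k+1}\|\le L\|s_k\|^2\le\|s_k\|/12$;
2. $\|\bar x-x_k\|\le\sum_{i\ge k}\|s_i\|\le2\|s_k\|$;
3. $\|\bar x-x_{k+1}\|\le2L\|\bar x-x_k\|^2$.

*Proof.* Suppose $\|s_0\|\le r$. Item 1 follows by induction from Lemmas 2 and 3. It gives $\sum_{i\ge k}\|s_i\|\le\frac{12}{11}\|s_k\|$, and hence convergence and item 2. By Lemma 1 and the continuity of $\nu$, we have $\nu(\bar x)=0$. Item 3 follows from

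$$\|\bar x-x_{k+1}\|\le\tfrac{12}{11}L\|s_k\|^2,\qquad \|\bar x-x_k\|\ge\|s_k\|-\tfrac{12}{11}\|s_{k+1}\|\ge\tfrac{10}{11}\|s_k\|.$$

For arbitrary $x_0$, the line search and Lemma 1 give

$$F_j(x_{k+1})\le F_j(x_k)-\frac{\sigma}{4m\kappa}\|s_k\|^2.$$

As $F_j$ is bounded below, some $k$ satisfies $\|s_k\|\le r$, and the first part applies from there on. $\square$

We denote the limit by $\Pi_F(x_0)$. The next theorem fails for the direction (2); see Example 13.

**Theorem 7.** *Let $F\in\mathcal F$. If the algorithm does not stop, then its limit $\bar x$ is properly efficient and $\operatorname{rank}DF(\bar x)<n$.*

*Proof.* Give the quantities at $x_k$ an additional index $k$. For large $k$, (1) and Theorem 6 yield

$$\|v_{j,k}-\nabla F_j(\bar x)\|\le\tfrac L2\|s_k\|^2+2\kappa\|s_{k+1}\|\le3\kappa L\|s_k\|^2.$$

Let $u$ be a unit vector with $DF(\bar x)u\le0$. Since $\sum_jv_{j,k}/\gamma_{j,k}=0$,

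$$\sum_j\frac{|\nabla F_j(\bar x)^Tu|}{\gamma_{j,k}}=\sum_j\frac{(v_{j,k}-\nabla F_j(\bar x))^Tu}{\gamma_{j,k}}\le\frac{3\kappa L\|s_k\|^2}{\mu_k}\le6m\kappa L.$$

Every $\gamma_{j,k}$ tends to zero, so $DF(\bar x)u=0$. Thus $DF(\bar x)u\le0$ implies $DF(\bar x)u=0$. By Stiemke's lemma, this means that $DF(\bar x)^Tw=0$ for some $w>0$.

Finally, $DF(x_k)s_k<0$ for all $k$. Any accumulation point $u$ of $s_k/\|s_k\|$ therefore satisfies $DF(\bar x)u\le0$, and so lies in the kernel of $DF(\bar x)$. $\square$

**Corollary 8.** *Let $F\in\mathcal F$. If $DF$ has rank $n$ at every Pareto optimal point, the algorithm stops after finitely many steps from every starting point. If $m\ge2n$, this is the case for the objectives $F(x)+Cx$, for almost every $C\in\mathbb R^{m\times n}$.*

*Proof.* The first claim follows from Theorems 6 and 7. The second uses the dimension count behind Whitney's immersion theorem. The matrices of rank less than $n$ form a finite union $\Sigma$ of manifolds of dimension at most $mn-m+n-1$. If $DF(x)+C\in\Sigma$ for some $x$, then $C$ lies in the image of $\mathbb R^n\times\Sigma$ under the $C^1$ map $(x,M)\mapsto M-DF(x)$. The domain has dimension at most $mn-m+2n-1<mn$, so the image has measure zero. $\square$

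## 6 Lipschitz Continuity of the Limit

We now prove the main result. Put

$$\rho=\frac{1-\sigma}{K^5L}.$$

By Lemma 1, the condition $\|s(x)\|\le\rho$ holds within distance $\rho/(2\kappa)$ of the Pareto set.

**Theorem 9.** *Let $F,\tilde F\in\mathcal F$, and suppose that $\|s_F(x)\|\le\rho$ and $\|s_{\tilde F}(\tilde x)\|\le\rho$. Then*

$$\|\Pi_F(x)-\Pi_{\tilde F}(\tilde x)\|\le(8\kappa\sqrt m)^{10\min\{m,n\}}\big(\|x-\tilde x\|+\|F-\tilde F\|_x\big). \tag{9}$$

*The same bound holds for the distance between the $k$th iterates, for every $k$.*

*Proof.* Put $G=\tilde F-F$ and $\delta=\|x-\tilde x\|+\|G\|_x$. By Theorem 6, each sequence stays within $2\rho$ of its starting point. If $\delta\ge\rho$, the distances in question are at most $5\delta$ and we are done. So assume $\delta<\rho$.

For $p\in[0,1]$, run the algorithm for $F^p=F+pG\in\mathcal F$ from $x_0(p)=x+p(\tilde x-x)$. Call the iterates $x_k(p)$ and the directions $s_k(p)$. We have

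$$\|\nabla F_j^p(x_0(p))-\nabla F_j(x)\|\le\kappa\delta.$$

By item 3 of Lemma 1, $\|s_0(p)\|\le2(\kappa\rho+\kappa\delta)\le4\kappa\rho\le r$. Theorem 6 shows that all steps are full steps. With $\varepsilon_k$ as in Lemma 5, it also gives

$$3m\kappa L\|s_k(p)\|\le\varepsilon_k,\qquad \|x_k(p)-x\|\le9\kappa\rho\le1/L. \tag{10}$$

In particular, $\|\nabla G_j(x_k(p))\|\le\delta$.

By item 2 of Lemma 4 and induction on $k$, the functions $x_k(p)$, $s_k(p)$ and

$$g_{j,k}(p)=\nabla F_j^p(x_k(p)),\qquad H_{j,k}(p)=\nabla^2F_j^p(x_k(p))$$

are Lipschitz continuous in $p$. Almost every $p$ is a point of differentiability of all of them, and is not an isolated zero of any $s_k$. Fix such a $p$ and put $h_k=\dot x_k(p)$. Then $\|h_0\|\le\delta$, $\dot s_k=h_{k+1}-h_k$, and

$$\dot g_{j,k}=H_{j,k}h_k+\nabla G_j(x_k),\qquad \|\dot H_{j,k}\|\le L(\|h_k\|+\delta). \tag{11}$$

Suppose that $x_0(p),\dots,x_{N-1}(p)$ are noncritical, and let $A_k,B_k$ be the matrices at these points. Assumption (a) of Lemma 5 follows from Lemma 3 and (10).

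Next apply item 1 of Lemma 4 at $x_k(p)$, and call the resulting vector $y_k$. By (10) and (11), we have $\eta\le2\kappa(\|h_k\|+\delta)$, which gives assumption (c). The equation in that lemma becomes

$$B_kh_{k+1}+A_k^Ty_k=-\sum_j\lambda_{j,k}\big(\nabla G_j(x_k)+\dot H_{j,k}s_k\big),$$

which gives assumption (b). Hence $\|h_N\|\le K^{10\ell}\delta$.

If $x_N(p)$ is the first critical iterate, then $s_k(p)=0$ for all $k\ge N$. These zeros are not isolated, so $\dot s_k(p)=0$ and $h_k=h_N$ for $k\ge N$.

We have shown that $\|\dot x_k(p)\|\le K^{10\ell}\delta$ for all $k$ and almost all $p$. Integration gives $\|x_k(1)-x_k(0)\|\le K^{10\ell}\delta$, and (9) follows as $k\to\infty$. $\square$

The constant in (9) does not involve $L$, the size of the gradients or the singular values of $DF$. It therefore does not deteriorate near points where the rank of $DF$ changes or the weights are not unique. The interpolated line search extends the qualitative conclusion to all starting points.

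**Corollary 10.** *The map $(x,F)\mapsto\Pi_F(x)$ is locally Lipschitz continuous on $\mathbb R^n\times\mathcal F$ with respect to the seminorm $\|x\|+\|F\|_0$.*

*Proof.* We first show that one iteration is locally Lipschitz continuous. The direction has this property by Lemma 4. Near a pair $(x,F)$ with $x$ critical, the step length equals one.

Near any other pair, the $\gamma_j$ are bounded away from zero. Hence $\psi(t)$ is Lipschitz continuous in $(x,F)$, uniformly for $t\in[0,1]$. The same is true of its piecewise linear interpolant $\hat\psi$ with nodes $J\cup\{0\}$. This interpolant is convex, and the step length is the largest $t\in[0,1]$ with $\hat\psi(t)\le0$.

By Lemma 2, $\hat\psi\le-c$ at some node, where $c=(1-\sigma)/(2\kappa)$. Suppose that two pairs have step lengths $t<t'$ and interpolants $\hat\psi_1,\hat\psi_2$. Then $\hat\psi_1(t)=0$, and the slope of $\hat\psi_1$ to the right of $t$ is at least $c$. Thus

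$$c(t'-t)\le\hat\psi_1(t')\le\hat\psi_1(t')-\hat\psi_2(t'),$$

so the step length is locally Lipschitz continuous.

For any pair $(x,F)$, some iterate satisfies $\|s_k\|<\rho$. The same holds, with the same $k$, for nearby pairs. It remains to compose the first $k$ iterations with the map estimated in Theorem 9. $\square$

Since the iteration depends only on the current point, Theorem 9 also controls the accumulation of errors.

**Corollary 11.** *Let $F\in\mathcal F$ and $z_{k+1}=z_k+s(z_k)+u_k$. Suppose that $\|s(z_0)\|\le\rho$, $\|u_k\|\le\rho/(4\kappa)$ and $\sum_k\|u_k\|<\infty$. Then $z_k$ converges to a Pareto optimal point within distance $K^{10\ell}\sum_k\|u_k\|$ of $\Pi_F(z_0)$.*

*Proof.* The function $\nu$ is $\kappa$-Lipschitz, so Lemmas 1 and 3 give

$$\|s(z_{k+1})\|\le L\|s(z_k)\|^2+2\kappa\|u_k\|.$$

Hence $\|s(z_k)\|\le\rho$ for all $k$, and $s(z_k)\to0$. Since $\Pi_F(z_k)=\Pi_F(z_k+s(z_k))$, Theorem 9 gives $\|\Pi_F(z_{k+1})-\Pi_F(z_k)\|\le K^{10\ell}\|u_k\|$. Finally, $\|z_k-\Pi_F(z_k)\|\le2\|s(z_k)\|\to0$, and the Pareto set is closed. $\square$

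## 7 Examples and Lower Bounds

The first two examples show that Theorems 9 and 7 fail for the method of [2]. That method accepts the full step $s$ from (2) whenever $F_j(x+s)-F_j(x)\le\sigma\max_iq_i(s)$ for all $j$.

**Example 12.** On $\mathbb R^4$ let $\phi(x)=x_1x_2-x_3x_4$, and take the four objectives

$$\|x\|^2\pm x_1\pm\phi(x).$$

Their Hessians lie between $I$ and $3I$. The models are exact, so the method of [2] moves from $x$ to the minimizer of

$$y\mapsto\|y\|^2+|y_1-x_1|+|\phi(y)-\phi(x)|$$

and stops there. Suppose $x_1=\varepsilon\in(0,\frac12]$ and $\phi(x)=c\varepsilon^2$ with $|c|\le\frac12$. Then the minimizer is $(\varepsilon,c\varepsilon,0,0)$. Indeed, both absolute values vanish there, and the optimality condition holds with the subgradients $-2\varepsilon(1-c^2)$ and $-2c$.

For $h>0$, the starting points $(\varepsilon,0,h,0)$ and $(\varepsilon,0,h,-\varepsilon^2/(2h))$ are $\varepsilon^2/(2h)$ apart, while their limits are $\varepsilon/2$ apart. Fixing a small $h$ and letting $\varepsilon\to0$, we see that the limit is not Lipschitz continuous in any neighborhood of the Pareto optimal point $0$.

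**Example 13.** On $\mathbb R$ let $F_1(x)=x^2+x-\sin x$ and $F_2(x)=F_1(x)+x$. The Jacobian has rank one everywhere.

At $x\in(0,1]$, the scalar Newton step $s$ for $F_1$ is negative. Hence $q_2(s)<q_1(s)$, and $s$ solves (2). Since $F_1'''>0$ on $[0,1]$, we have $0<x+s<x$ and $F_j(x+s)-F_j(x)\le q_j(s)$. The method of [2] therefore takes full steps and never stops. Its limit is $0$, which is not properly efficient because $F_1'(0)=0$ and $F_2'(0)=1$.

We turn to the size of the constant in (9). For our algorithm, the exponent cannot be replaced by one of smaller order.

**Theorem 14.** *Let $m$ be even, $n=m+2$ and $\kappa\ge3m$. There are $F\in\mathcal F$ and points $x\ne\tilde x$ with $\|s(x)\|,\|s(\tilde x)\|\le\rho$ such that*

$$\|\Pi_F(x)-\Pi_F(\tilde x)\|\ge(\kappa/45)^{m/4}\|x-\tilde x\|.$$

*Proof.* Put $N=m/2$, $T=\sqrt{\kappa/5}$ and $W=2T^2$, so that $T^2\ge N$. Write points as $(z,y)\in\mathbb R^{N+1}\times\mathbb R^{N+1}$, with coordinates and unit vectors $e_i$ indexed from $0$ to $N$. For $0\le i<N$, let $D_i$ be the diagonal matrix whose $i$th entry is $2$ and whose other diagonal entries are $2W$. Let

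$$M_i=I+(e_{i+1}-Te_i)(e_{i+1}-Te_i)^T.$$

Choose a smooth, compactly supported $\varphi$ that equals $b\sum_{i<N}z_i^2z_{i+1}$ near $0$. By taking $b>0$ small, we can ensure that $\nabla^2\varphi$ has norm at most one and is $L$-Lipschitz. For $\varepsilon>0$ put $c_i=\varepsilon^{3\cdot2^{i-2}}$ $(0\le i\le N)$, and define

$$F_{i,\pm}(z,y)=\tfrac12z^TD_iz+\varphi(z)+\tfrac12y^TM_iy\pm c_iy_i\qquad(0\le i<N).$$

These objectives define an element of $\mathcal F$. We compare the starting points $x=(\varepsilon e_0,c_Ne_0)$ and $\tilde x=(\varepsilon e_0,0)$. All asymptotic notation refers to $\varepsilon\to0$. The gradients at both points tend to zero, so for small $\varepsilon$ both directions have norm at most $\rho$ and all steps are full steps.

Consider a step from a noncritical point $(z,y)$ to $(z^+,y^+)$, with $z$ near $0$, and put $u=y^+-y$. Let $\bar D$ and $\bar M$ be the averages of the $D_i$ and the $M_i$ with weights $\lambda_{i,+}+\lambda_{i,-}$. We can write $\gamma_{i,\pm}=\bar\gamma_i\mp c_iu_i$. Since $\nabla^2\varphi(z)z=2\nabla\varphi(z)$, item 1 of Lemma 1 becomes

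$$(\bar D+\nabla^2\varphi(z))z^+=\nabla\varphi(z),\qquad (\bar My^+)_i+E_iu_i=0\quad(0\le i\le N). \tag{12}$$

Here $E_i=2\mu c_i^2/(\gamma_{i,+}\gamma_{i,-})$ for $i<N$, and $E_N=0$. The second equation implies

$$u^T\bar Mu+\sum_iE_iu_i^2=-u^T\bar My. \tag{13}$$

In particular, the sequence starting at $\tilde x$ has $y=0$ throughout.

For the sequence starting at $x$, we claim that the $k$th iterate, $0\le k\le N$, satisfies

$$z=\zeta\,(e_k+o(1))\ \text{ with }\ \zeta\asymp\varepsilon^{2^k},\qquad y=O(c_N).$$

This holds for $k=0$. Assume it for some $k<N$. The iterate is noncritical, because $(-z,0)$ is a descent direction. We have $\nabla\varphi(z)=b\zeta^2(e_{k+1}+o(1))$ and $\bar D$ is diagonal, so (12) proves the claim for $z^+$. By (13),

$$u=O(c_N),\qquad \sum_iE_iu_i^2=O(c_N^2), \tag{14}$$

which proves it for $y^+$.

We now compute $y_{k+1}^+$. Since $c_N=o(\zeta)$, the step has length asymptotic to $\zeta$, and Lemma 1 gives $\mu\asymp\zeta^2$. By (14), $(c_iu_i)^2/(\gamma_{i,+}\gamma_{i,-})\to0$. Therefore

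$$\gamma_{i,\pm}\sim\bar\gamma_i\sim\tfrac12(D_i)_{kk}\,\zeta^2.$$

It follows that $\bar M$ tends to a positive multiple of

$$M=M_k+W^{-1}\sum_{i\ne k}M_i.$$

It also follows that $E_i\asymp c_i^2/\zeta^2$ for $i<N$. Thus $E_i\to\infty$ for $i\le k$ and $E_i\to0$ for $i>k$. By (14) and (12), respectively,

$$y_i^+=y_i+o(c_N)\quad(i\le k),\qquad (My^+)_i=o(c_N)\quad(i>k).$$

The matrix $M$ is tridiagonal, with entry $-T$ in position $(k+1,k)$. If $M'$ denotes its principal submatrix on the indices greater than $k$, then

$$y_{k+1}^+=T\,(e_{k+1}^TM'^{-1}e_{k+1})\,y_k+o(c_N).$$

Now $e_{k+1}^TMe_{k+1}\le2+(N-1+T^2)/W<3$. Hence $e_{k+1}^TM'^{-1}e_{k+1}>\frac13$ by the Cauchy–Schwarz inequality.

After $N$ steps we therefore have $y_N=(\Lambda+o(1))c_N$ with a constant $\Lambda>(T/3)^N$. By Theorem 6, the remaining steps have total length $O(\varepsilon^{2^N})=o(c_N)$. Since $\|x-\tilde x\|=c_N$ and $(T/3)^N=(\kappa/45)^{m/4}$, any sufficiently small $\varepsilon$ will do. $\square$

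For even $m$, $n=m+2$ and $\kappa\ge\max\{3m,45^2\}$, the best constant in (9) thus lies between $\kappa^{m/8}$ and $\kappa^{20m}$. Some growth with $m$ is unavoidable for every descent method, as a standard averaging argument on the discrete cube shows.

**Proposition 15.** *Let $m=2^N$ and $n=N+1$ with $N\ge1$. Let $S$ assign to each $F\in\mathcal F$ a Pareto optimal point with $F(S(F))\le F(0)$. Then there are $F,\tilde F\in\mathcal F$ with identity Hessians and $\|s_F(0)\|,\|s_{\tilde F}(0)\|\le\rho$ such that*

$$\|S(F)-S(\tilde F)\|\ge\tfrac14\sqrt{\log_2m}\ \|F-\tilde F\|_0>0.$$

*Proof.* Let $d$ be the Hamming distance on $\{\pm1\}^N$, and put $\varepsilon=\rho/2$. For $a,b\in\{\pm1\}^N$ define

$$c^a_b=\varepsilon\Big(\frac b{\sqrt N},\ \frac{4d(a,b)}N\Big),\qquad F^a_b(x)=\tfrac12\|x-c^a_b\|^2.$$

Here $a$ labels the problem and $b$ the objective. Since $\|c^a_a\|=\varepsilon$, Lemma 1 gives $\|s_{F^a}(0)\|\le\rho$.

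The point $y(a)=S(F^a)$ is a convex combination $\sum_bw_bc^a_b$, and $\|y(a)-c^a_a\|\le\varepsilon$. Its last coordinate shows that $\sum_bw_bd(a,b)\le N/4$. Hence

$$\sum_{i=1}^Na_iy_i(a)=\frac{\varepsilon}{\sqrt N}\sum_bw_b\big(N-2d(a,b)\big)\ge\frac{\varepsilon\sqrt N}2.$$

For some $i$, the average of $a_iy_i(a)$ over $a$ is therefore at least $\varepsilon/(2\sqrt N)$. So there are $a,a'$ that differ only in position $i$ and satisfy $|y_i(a)-y_i(a')|\ge\varepsilon/\sqrt N$. On the other hand, $\|F^a-F^{a'}\|_0=4\varepsilon/N$. $\square$

## 8 Conclusions

For strongly convex objectives with bounded, Lipschitz continuous Hessians, descent and quadratic convergence are compatible with a Lipschitz continuous choice of the Pareto point. Moving to the analytic center of the region where all quadratic models decrease achieves this without any nondegeneracy assumption. It also makes the limit of every infinite run properly efficient, and gives finite termination when the Jacobian has full column rank on the Pareto set.

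The worst-case Lipschitz constant of this method is exponential in $m$ when $n>m$ and $\kappa$ is large, whereas our lower bound for arbitrary descent methods is only of order $\sqrt{\log m}$. We do not know whether another quadratically convergent descent method has a constant polynomial in $m$ and $\kappa$. A numerical comparison of the subproblems (2) and (3) also remains to be carried out.

## References

[1] J. Chen, X. Jiang, L. Tang, and X. Yang. On the convergence of Newton-type proximal gradient method for multiobjective optimization problems. arXiv:2308.10140, 2023.

[2] J. Fliege, L. M. Graña Drummond, and B. F. Svaiter. Newton's method for multiobjective optimization. *SIAM Journal on Optimization*, 20:602–626, 2009.

[3] J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 51:479–494, 2000.

[4] A. M. Geoffrion. Proper efficiency and the theory of vector maximization. *Journal of Mathematical Analysis and Applications*, 22:618–630, 1968.

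[5] D. S. Gonçalves, M. L. N. Gonçalves, and J. G. Melo. A cubic regularization method for multiobjective optimization. arXiv:2506.08181, 2025.

[6] M. L. N. Gonçalves, F. S. Lima, and L. F. Prudente. Globally convergent Newton-type methods for multiobjective optimization. *Computational Optimization and Applications*, 83:403–434, 2022.

[7] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, and H. Teramoto. Topology of Pareto sets of strongly convex problems. arXiv:1904.03615, 2019.

[8] P. Huard. Resolution of mathematical programming with nonlinear constraints by the method of centres. In J. Abadie, editor, *Nonlinear Programming*. North-Holland, Amsterdam, 1967.

[9] J. F. Nash. The bargaining problem. *Econometrica*, 18:155–162, 1950.

[10] A. Navon, A. Shamsian, I. Achituve, H. Maron, K. Kawaguchi, G. Chechik, and E. Fetaya. Multi-task learning as a bargaining game. In *Proceedings of the 39th International Conference on Machine Learning*, 2022. arXiv:2202.01017.

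[11] A. Roy, G. So, and Y.-A. Ma. Optimization on Pareto sets: On a theory of multi-objective optimization. arXiv:2308.02145, 2023.

[12] G. Sonnevend. An "analytical centre" for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming. In *System Modelling and Optimization*, Lecture Notes in Control and Information Sciences 84. Springer, Berlin, 1986.

[13] B. F. Svaiter. Hölder continuity of the steepest descent direction for multiobjective optimization. arXiv:1802.01402, 2018.

[14] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74:79–120, 1996.

[15] J. Wang, Y. Hu, C. K. W. Yu, C. Li, and X. Yang. Extended Newton methods for multiobjective optimization: Majorizing function technique and convergence analysis. *SIAM Journal on Optimization*, 29:2388–2421, 2019.

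[16] Y. Wu, Y. Wang, and Y. Hu. Global $o(1/k^2)$ merit complexity of regularized Newton methods for convex multiobjective optimization. arXiv:2606.30250, 2026.
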